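\documentclass[10pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\b}[1]{\mathbf{#1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Monitoring Correlated Sources:\\ Scheduling Below the Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor tracks $M$ Gaussian random walks whose increments have a positive definite covariance matrix $Q$. It reads one of them per time slot, chosen without seeing the current state. The known Max-Weight guarantee for the time-average error is a factor that is at least $2$ and is unbounded under strong correlation. We give a randomized policy that is within a factor $\min\{2,\,3/2+2d^{-1/4}\}$ of optimal, where $d=(\tr Q^{1/2})^2/\tr Q$ is the effective dimension. This factor tends to $3/2$ as $M$ grows, provided that the variances are bounded above and the conditional variances are bounded away from zero. Using a second policy when $d$ is small gives a factor of at most $2-10^{-7}$ for every $Q$. We also prove that, for general $Q$, it is NP-hard to approximate the optimal error within any constant factor below $\sqrt2$.
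\end{abstract}

\section{Introduction}
\subsection{Motivation}
Sensors that share a wireless channel often measure related quantities. An update from one sensor then says something about the others, and its value depends on everything the monitor has already received. We ask how close a computationally efficient scheduler can come to the least possible monitoring error.

Ramakanth, Tripathi and Modiano \cite{rtm} studied this question for a discrete-time Wiener process with increment covariance $Q\succ0$. Their main theorems show that two Max-Weight policies, one of them based on Age of Information (AoI), are within the factor
\begin{equation}\label{eq:old}
2\,\frac{\big(\sum_i\sqrt{q_{ii}}\big)^2-\sum_iq_{ii}}{\big(\sum_i\sqrt{\tilde q_{ii}}\big)^2-\sum_i\tilde q_{ii}}
\end{equation}
of optimal. Here $q_{ii}$ is the variance of the $i$th increment, and $\tilde q_{ii}\le q_{ii}$ is its variance given the other increments. The factor \eqref{eq:old} is never below $2$. For unit variances and a common correlation coefficient $\rho\in[0,1)$, it tends to $2/(1-\rho)$ as $M$ grows.

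We improve this guarantee for every $Q\succ0$, in the same model. Let $d=(\tr Q^{1/2})^2/\tr Q$.
\begin{enumerate}
\item The \emph{Saturated Error} policy is within a factor $\min\{2,\,3/2+2d^{-1/4}\}$ of optimal (Theorem~\ref{thm:se}). In the example above, the limit $2/(1-\rho)$ becomes $3/2$ for every fixed $\rho$.
\item Choosing between this policy and the \emph{Proportional Error} policy according to $d$ gives a factor of at most $2-10^{-7}$ for all $M$ and $Q$ (Theorem~\ref{thm:all}). The margin is tiny; its purpose is to show that $2$ is not the approximation threshold.
\item Approximating the optimal error within a constant factor below $\sqrt2$ is NP-hard for general $Q$ (Theorem~\ref{thm:hard}).
\end{enumerate}

A drift argument in suitable coordinates gives the factor $2$. To go further, a policy must favor directions in which error has built up, and these directions compete for the single slot. The Saturated Error policy lets the priority of each direction grow with its error only up to a ceiling. With the right ceiling, the quadratic terms in the evolution of the priorities nearly cancel. For large $d$ the total priority then stays close to its nominal value or below it, whatever the eigenvectors of $Q$ are.

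\subsection{Prior Works}
For independent sources, the monitoring error is a weighted sum of ages. Kadota et al.\ \cite{kadota} give a square-root lower bound for this cost and analyze randomized and Max-Weight policies. The closely related periodic scheduling and data broadcast problems admit a $9/8$-approximation \cite{barnoy} and an approximation scheme \cite{ksy}. These results use the fact that the cost separates across sources.

For correlated sources, Shisher et al.\ \cite{shisher} extend the age-based approach of \cite{rtm} to general inference losses, with an additive gap that is small under weak correlation. Li, Uysal and Skoglund \cite{lus} show that schedules with equal weighted ages can have different errors. They propose a covariance-based scheduler and evaluate it numerically. We know of no earlier efficient policy with a proven ratio below $2$ under arbitrary correlation. Ye et al.\ \cite{ye} prove inapproximability for a different problem, that of selecting a fixed set of sensors for a Kalman filter.

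Several of our tools come from elsewhere. The lower bound is a matrix form of the second-moment argument in \cite{kadota}. The Proportional Error rule is the pivot rule of adaptive sampling \cite{drvw} and randomly pivoted Cholesky \cite{cetw}, and Appendix~\ref{app:dom} uses determinant identities of the kind used for volume sampling \cite{drvw}. The Saturated Error weights are a variant of ridge leverage scores \cite{am}, and we follow a resolvent under rank-one updates as in \cite{bss}. The reduction combines Label Cover with ideas from linear secret sharing \cite{shamir} and expander codes \cite{ss}.

\subsection{Outline}
Section~\ref{sec:model} sets up the problem. Section~\ref{sec:lb} bounds the error in terms of the spectrum of $Q$. Section~\ref{sec:pol} presents the policies and their guarantees, and Section~\ref{sec:hard} gives the hardness result. The longer proofs are in the appendices.

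\subsection{Notation}
We write $|\b v|$ for the Euclidean norm, $\|A\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order and $x_+=\max\{x,0\}$. Logarithms are natural. Sensor $i$ corresponds to the standard basis vector $\b e_i$. In the proofs, entries such as $A_{kk}$, $A_{11}$ and $v_k$ are taken in an orthonormal \emph{eigenbasis} of $Q$, ordered by decreasing eigenvalue.

\section{Problem Formulation}\label{sec:model}
\subsection{System Model}
There are $M\ge2$ sources, which evolve as $\b x_{t+1}=\b x_t+\b w_t$. The increments are i.i.d.\ $\mathcal N(0,Q)$ with $Q\succ0$. The initial state is an independent Gaussian vector with known mean and covariance $\Sigma_0\succeq0$. In slot $t\ge1$ the monitor selects a sensor $\pi(t)$ and observes $\b e_{\pi(t)}^T\b x_t$. Policies are \emph{oblivious}: $\pi(t)$ may depend on past decisions, past observations and independent randomness.

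\subsection{The Optimization Problem}
For oblivious policies the Kalman filter is the optimal estimator \cite{rtm}. Its error covariances before and after the observation in slot $t$ are
\begin{equation}\label{eq:kf}
P_t=\Sigma_{t-1}+Q,\qquad \Sigma_t=P_t-\b v_t\b v_t^T,\qquad
\b v_t=\frac{P_t\b e_{\pi(t)}}{(\b e_{\pi(t)}^TP_t\b e_{\pi(t)})^{1/2}}.
\end{equation}
They depend only on the sequence of decisions. The cost of a policy and the optimal cost are
\[
P_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[\tr\Sigma_t],\qquad P_{OPT}=\inf_\pi P_\pi .
\]

\section{Monitoring Error and the Spectrum of $Q$}\label{sec:lb}
Let $R=Q^{1/2}$ have eigenvalues $r_1\ge\dots\ge r_M>0$, and put
\[
S=\tr R,\qquad q=\tr Q,\qquad d=\frac{S^2}{q}\in(1,M],\qquad \Lambda=\frac{S^2-q}{2}.
\]
We use the rescaled variables $Y_t=R^{-1/2}P_tR^{-1/2}$, $Z_t=R^{-1/2}\Sigma_tR^{-1/2}$ and $\b c_i=R^{1/2}\b e_i$. Note that $\sum_i\b c_i\b c_i^T=R$. With $\b c=\b c_{\pi(t)}$, recursion \eqref{eq:kf} reads
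\begin{equation}\label{eq:Y}
Z_t=Y_t-\b u_t\b u_t^T,\qquad Y_{t+1}=Z_t+R,\qquad \b u_t=\frac{Y_t\b c}{(\b c^TY_t\b c)^{1/2}}.
\end{equation}
In particular $Z_t\b c=0$. Define
\[
\tau_t=\tr P_t=\tr(RY_t),\qquad a_t=|\b u_t|^2=\frac{\b c^TY_t^2\b c}{\b c^TY_t\b c}.
\]
From \eqref{eq:Y}, $\tr(RZ_t)=\tr\Sigma_t$ and $\b u_t^TZ_t\b u_t\ge0$, we obtain
\begin{align}
\tr Y_{t+1}-\tr Y_t&=S-a_t,\label{eq:d1}\\
\tr Y_{t+1}^2-\tr Y_t^2&\le2\tr\Sigma_t+q-a_t^2.\label{eq:d2}
\end{align}

\subsection{A Lower Bound}
\begin{theorem}\label{thm:lb}
For every $Q\succ0$, $P_{OPT}\ge\Lambda$.
\end{theorem}
\begin{proof}
Let $V_t=\tr(Y_t-SI)^2\ge0$. Subtracting $2S$ times \eqref{eq:d1} from \eqref{eq:d2} gives
\[
V_{t+1}-V_t\le2\tr\Sigma_t+q-S^2-(a_t-S)^2\le2(\tr\Sigma_t-\Lambda).
\]
Hence $\sum_{t\le T}\tr\Sigma_t\ge T\Lambda-V_1/2$ for every sequence of decisions.
\end{proof}

\subsection{A Drift Criterion}
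Let $\E_t$ denote expectation given the history before the decision in slot $t$. For a given policy, fix horizons $T_n$ along which the time average of $\E\tau_t$ tends to its upper limit. Pass to a subsequence along which each of the finitely many averages used below has a limit, and write
\[
\av{X}=\lim_n\frac1{T_n}\sum_{t\le T_n}\E X_t .
\]
Since $\tr\Sigma_t=\tau_{t+1}-q$, we have $P_\pi=\av\tau-q$. If $\E X_t$ is bounded, then a shift of the time index does not change $\av X$.

\begin{lemma}\label{lem:base}
Suppose a policy satisfies $\E_ta_t\ge\tau_t/S$ for all $t$. Then $\sup_t\E\tau_t<\infty$ and
\[
\av a=S,\qquad \av\tau\le S^2,\qquad \av{\tau^2}\le2S^4.
\]
In particular $P_\pi\le2\Lambda$.
\end{lemma}
\begin{proof}
As $\tau_t\ge r_M\tr Y_t$, \eqref{eq:d1} gives $\E\tr Y_{t+1}\le(1-r_M/S)\E\tr Y_t+S$. So $\E\tr Y_t$ and $\E\tau_t$ are bounded. Averaging \eqref{eq:d1} gives $\av a=S$, and hence $\av\tau\le S^2$. Averaging \eqref{eq:d2} gives $\av{a^2}\le2\av\tau-q\le2S^2$. Finally, $\tau_t^2\le S^2\E_ta_t^2$ by Jensen's inequality.
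\end{proof}

\section{Design of Scheduling Policies}\label{sec:pol}
We now give two policies and improve on Lemma~\ref{lem:base} for each. Both take $O(M^3)$ arithmetic operations per slot once $Q^{1/2}$ is known. Neither the policies nor the ratios change when $Q$ and $\Sigma_0$ are multiplied by a common constant, so we may normalize $Q$ in each proof.

\subsection{Saturated Error (SE) Policy}
The \textbf{Saturated Error policy} draws the sensor according to
\begin{equation}
\boxed{\ \Pr[\pi^{SE}(t)=i]\ \propto\ \b e_i^T\Big(P_t^{-1}+\frac2S\,Q^{-1/2}\Big)^{-1}\b e_i .\ }
\end{equation}
For independent sources this is an AoI rule. A sensor last read $h$ slots ago has weight $q_{ii}h/(1+2\sqrt{q_{ii}}\,h/S)$.

Normalize $S=2$ and put $G_t=Y_t(I+Y_t)^{-1}$. The weight of sensor $i$ is then $\b c_i^TG_t\b c_i$, and the total weight is $\gamma_t=\tr(RG_t)$. The main step is to show that, for large $d$, the total weight exceeds $1$ by little on average.

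\begin{lemma}\label{lem:load}
If $S=2$ and $d\ge256$, the SE policy satisfies $\av{(\gamma-1)_+}\le1.82\,d^{-1/2}$.
\end{lemma}
The proof is in Appendix~\ref{app:load}.

\begin{theorem}[Performance guarantee for the SE policy]\label{thm:se}
For every $Q\succ0$,
\[
\frac{P_{SE}}{P_{OPT}}\le\frac{P_{SE}}{\Lambda}\le\min\Big\{2,\ \frac32+\frac{2}{d^{1/4}}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $S=2$, so that $q=4/d$. Since $YG^{-1}Y=Y+Y^2$, the Cauchy--Schwarz inequality gives
$(\b c^TY\b c)^2\le(\b c^TG\b c)\,\b c^T(Y+Y^2)\b c$. That is, $1+a_t\ge\b c^TY_t\b c/\b c^TG_t\b c$ for the selected sensor. Averaging over the sensor,
\begin{equation}\label{eq:se}
1+\E_ta_t\ge\tau_t/\gamma_t .
\end{equation}
The diagonal entries of $R/2$ in an eigenbasis of $Y_t$ form a probability vector. Concavity of $y/(1+y)$ therefore gives $\gamma_t/2\le(\tau_t/2)/(1+\tau_t/2)$, or $\tau_t/\gamma_t\ge1+\tau_t/2$. Thus Lemma~\ref{lem:base} applies and $P_{SE}\le2\Lambda$. This is the stated bound when $d\le256$.

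Now let $d\ge256$ and $\eta=\av{(\gamma-1)_+}$. By \eqref{eq:se} and Lemma~\ref{lem:base}, $\av{\tau/\gamma}\le3$ and $\av{\tau^2}\le32$. Also $(1-1/\gamma)_+^2\le(\gamma-1)_+/4$. Hence
\[
\av\tau\le\av{\tau/\gamma}+\av{\tau(1-1/\gamma)_+}\le3+\sqrt{8\eta}.
\]
By Lemma~\ref{lem:load},
\[
\frac{P_{SE}}\Lambda\le\frac{3-4/d+\sqrt{8\eta}}{2-2/d}\le\frac32+\frac{256}{255}\sqrt{3.64}\;d^{-1/4}\le\frac32+2d^{-1/4}.
\]
Theorem~\ref{thm:lb} gives the comparison with $P_{OPT}$.
\end{proof}

\begin{corollary}
If $q_{ii}\le\overline q$ and $\tilde q_{ii}\ge\underline q>0$ for all $i$, then
$P_{SE}/P_{OPT}\le3/2+2\big(\overline q/(\underline qM)\big)^{1/4}$.
\end{corollary}
\begin{proof}
Jensen's inequality gives $\b e_i^TQ^{1/2}\b e_i\ge(\b e_i^TQ^{-1}\b e_i)^{-1/2}=\sqrt{\tilde q_{ii}}$. So $d\ge M\underline q/\overline q$.
\end{proof}

\subsection{Proportional Error (PE) Policy}
When $d$ is small, the total weight need not be concentrated. In that case we remove the ceiling and use the \textbf{Proportional Error policy}
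\begin{equation}
\boxed{\ \Pr[\pi^{PE}(t)=i]=\frac{\b e_i^TP_t\b e_i}{\tr P_t}.\ }
\end{equation}
Summing over the sensors and using Cauchy--Schwarz,
\begin{equation}\label{eq:pe}
\E_t[\b v_t\b v_t^T]=\frac{P_t^2}{\tau_t},\qquad \E_ta_t=\frac{\tr(RY_t^2)}{\tau_t}\ge\frac{\tau_t}{S}.
\end{equation}
So Lemma~\ref{lem:base} applies to this policy too.

\begin{theorem}[Performance guarantee for the PE policy]\label{thm:pe}
Let $Q\succ0$ and $\theta=r_1/S$.
\begin{enumerate}
\item[(a)] $P_{PE}/\Lambda\le2-\frac1{16}\big((1-\theta)/\sqrt d\,\big)^3$.
\item[(b)] If $\theta\ge80/81$, then $P_{PE}/\Lambda\le1.98$.
\end{enumerate}
\end{theorem}
The inequality in \eqref{eq:pe} is tight only when $Y_t$ is a multiple of the identity. Part (a) uses the direction that has just been observed to keep $Y_t$ away from such matrices. Part (b) treats a single dominant eigenvalue with a determinant as the Lyapunov function. The proofs are in Appendices~\ref{app:mid} and~\ref{app:dom}.

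\subsection{A Guarantee for Every Covariance Matrix}
\begin{theorem}\label{thm:all}
Let $Q\succ0$, and let $\pi$ be the SE policy if $d\ge300$ and the PE policy otherwise. Then
\[
\Lambda\le P_{OPT}\le P_\pi\le(2-10^{-7})\Lambda .
\]
\end{theorem}
\begin{proof}
If $d\ge300$, Theorem~\ref{thm:se} gives a factor below $1.99$. If $d<300$ and $\theta\ge80/81$, use Theorem~\ref{thm:pe}(b). Two cases remain. If $\theta\le1/2$, then $(1-\theta)/\sqrt d>0.028$. If $1/2<\theta<80/81$, then $q\ge r_1^2$ gives $(1-\theta)/\sqrt d\ge\theta(1-\theta)>0.012$. Since $0.012^3/16>10^{-7}$, Theorem~\ref{thm:pe}(a) covers both.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}
By Theorem~\ref{thm:all}, the spectrum of $Q$ determines $P_{OPT}$ within a factor below $2$. We now limit what any efficient algorithm can achieve.

\begin{theorem}\label{thm:hard}
Fix $\alpha$ with $1<\alpha<\sqrt2$. Given a rational matrix $Q\succ0$ and a rational number $b>0$, it is NP-hard to distinguish $P_{OPT}\le b$ from $P_{OPT}>\alpha b$. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm lists, for every such $Q$, one period of a periodic schedule of cost at most $\alpha P_{OPT}$.
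\end{theorem}

The proof is in Appendix~\ref{app:hard}. The instance has one fast walk $z$ and many slow walks $X_j$, whose total contribution to $S$ is a small number $s$. Reading the slow walks directly means missing increments of $z$, and the best tradeoff costs about $\sqrt2\,s$. Readings of $z+X_j$ and $z-X_j$ in alternation track both, at a cost of about $s$. We provide such sensors, but add masks to them. A satisfying assignment of a Label Cover instance lets the monitor remove the masks cheaply. Without one, the masked sensors are nearly useless.

\section{Conclusion}
For correlated Wiener sources with any positive definite covariance, an explicit randomized policy is within a universal factor below $2$ of optimal. Its guarantee tends to $3/2$ as the effective dimension grows. We have not determined the exact approximation threshold, which lies between $\sqrt2$ and $2-10^{-7}$ if $\mathrm P\ne\mathrm{NP}$. Our hard instances have one dominant eigenvalue, so they leave open how far $3/2$ can be lowered when $d$ is large.

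\appendices
\section{Proof of Lemma \ref{lem:load}}\label{app:load}
Here $\sum_kr_k=2$ and $q=4/d\le1/64$, so $r_k\le1/8$ for all $k$. Put
\[
H_t=(I+Y_t)^{-1}=I-G_t,\qquad K_t=(I+Z_t)^{-1}.
\]
All three matrices lie between $0$ and $I$.

\emph{Effect of an observation.} With $\b c=\b c_{\pi(t)}$, we have $H_tY_t\b c=G_t\b c$ and $1-\b u_t^TH_t\b u_t=\b c^TG_t\b c/\b c^TY_t\b c$. The Sherman--Morrison formula gives
\[
K_t=H_t+\b g_t\b g_t^T,\qquad \b g_t=\frac{G_t\b c}{(\b c^TG_t\b c)^{1/2}},\qquad |\b g_t|\le1 .
\]
Under the SE policy, $\E_t[\b g_t\b g_t^T]=G_tRG_t/\gamma_t$. Write $\mu_k(t)=\E_tg_{t,k}^2$, so that $\sum_k\mu_k(t)\le1$.

\emph{Effect of the noise.} Since $H_t^{-1}-K_{t-1}^{-1}=R$, the matrix $D_t=K_{t-1}-H_t$ is positive semidefinite, and
\[
D_t=H_tRK_{t-1}=H_tRH_t+F_t,\qquad F_t=H_tRK_{t-1}RH_t\succeq0 .
\]
Both $\tr F_t$ and $\tr(RD_t)$ are at most $\tr R^2=q$. Moreover $K_t-K_{t-1}=\b g_t\b g_t^T-D_t$, and $K_t$ is bounded. Therefore
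\begin{equation}\label{eq:gRg}
\av{\b g^TR\b g}=\av{\tr(RD)}\le q .
\end{equation}

\emph{A linear recursion.} Let $b_k(t)=\frac12-(K_t)_{kk}$. Then $(G_t)_{kk}=\frac12+b_k(t-1)+(D_t)_{kk}$, and so
\begin{equation}\label{eq:gam}
\gamma_{t+1}-1\le\sum_kr_kb_k(t)+q .
\end{equation}
Expanding $H_t=I-G_t$ gives
\[
(H_tRH_t)_{kk}=r_k-2r_k(G_t)_{kk}+(G_tRG_t)_{kk}\le-2r_kb_k(t-1)+\gamma_t\mu_k(t).
\]
We substitute this in $b_k(t)=b_k(t-1)+(D_t)_{kk}-g_{t,k}^2$ and obtain
\begin{equation}\label{eq:rec}
b_k(t)\le(1-2r_k)b_k(t-1)+(\gamma_t-1)_+\mu_k(t)+(F_t)_{kk}+\big(\mu_k(t)-g_{t,k}^2\big).
\end{equation}
Let $\beta_k(n)=r_k(1-2r_k)^n\ge0$. These weights satisfy
\begin{equation}\label{eq:beta}
\sum_{n\ge0}\beta_k(n)=\frac12,\qquad \sum_{n\ge0}\beta_k(n)^2=\frac{r_k}{4(1-r_k)}\le\frac{2r_k}7 .
\end{equation}
Iterating \eqref{eq:rec} and using \eqref{eq:gam},
\begin{equation}\label{eq:unroll}
(\gamma_{t+1}-1)_+\le q+\sum_k\beta_k(t)+\sum_{s=1}^t\sum_k\beta_k(t-s)\big[(\gamma_s-1)_+\mu_k(s)+(F_s)_{kk}\big]+(m_t)_+,
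\end{equation}
where $m_t=\sum_{s\le t}\sum_k\beta_k(t-s)(\mu_k(s)-g_{s,k}^2)$.

\emph{The fluctuation term.} For fixed $t$, $m_t$ is a sum of martingale differences in $s$. Since $|\b g_s|\le1$,
\[
\E m_t^2\le\sum_{s\le t}\E\Big(\sum_k\beta_k(t-s)g_{s,k}^2\Big)^2\le\sum_{s\le t}\sum_k\beta_k(t-s)^2\,\E g_{s,k}^2 .
\]
By \eqref{eq:gRg} and \eqref{eq:beta}, $\av{m^2}\le2q/7$. As $\E m_t=0$, we get $\av{m_+}=\frac12\av{|m|}\le\frac12\sqrt{2q/7}$.

Finally, let $\eta=\av{(\gamma-1)_+}\le1$. Average \eqref{eq:unroll} over $t$, exchange the sums over $s$ and $t$, and use \eqref{eq:beta}. This gives
\[
\eta\le q+\tfrac12(\eta+q)+\tfrac12\sqrt{2q/7}.
\]
Hence $\eta\le12/d+\sqrt{8/(7d)}\le(0.75+1.07)\,d^{-1/2}$.\hfill$\square$

\section{Proof of Theorem \ref{thm:pe}(a)}\label{app:mid}
Normalize $S=1$, so that $r_1=\theta$, $q=1/d$ and $\sum_i|\b c_i|^2=1$. Let
\[
\delta_t=\|R^{1/2}(Y_t-\tau_tI)\|_F,\qquad \varepsilon=1-\av\tau\in[0,1].
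\]
By \eqref{eq:pe}, $\E_ta_t=\tau_t+\delta_t^2/\tau_t$. Lemma~\ref{lem:base} and Cauchy--Schwarz give
\begin{equation}\label{eq:delta}
\av{\delta^2/\tau}=\varepsilon,\qquad\av\delta\le\sqrt\varepsilon,\qquad\av{\delta/\sqrt\tau}\le\sqrt\varepsilon .
\end{equation}
Also $\E\delta_t$ is bounded, because $\delta_t$ is at most a constant times $\tau_t$.

For each sensor define
\[
\phi_i=\frac{\b c_i^TR\b c_i}{\theta|\b c_i|^2}\in[0,1],\qquad y_i=\frac{\b c_i^TY_t\b c_i}{|\b c_i|^2}.
\]
Sensor $i$ is selected with probability $|\b c_i|^2y_i/\tau_t$. We have $\sum_i|\b c_i|^2\phi_i=q/\theta\le1$, and
\begin{equation}\label{eq:tv}
\sum_i|\b c_i|^2|y_i-\tau_t|\le\Big(\sum_i|(Y_t-\tau_tI)\b c_i|^2\Big)^{1/2}=\delta_t .
\end{equation}

Let $\b c$ and $\phi$ belong to the sensor selected in slot $t$. Since $Z_t\b c=0$, we have $Y_{t+1}\b c=R\b c$. Therefore
\[
\delta_{t+1}\ge\frac{|R^{1/2}(R-\tau_{t+1}I)\b c|}{|\b c|}\ge\sqrt{\theta\phi}\,(\tau_{t+1}-\theta)_+\ge\sqrt\theta\,\phi\,(\tau_{t+1}-\theta).
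\]
Further, $\tau_{t+1}=\tau_t-\b u_t^TR\b u_t+q\ge\tau_t-\theta a_t+\theta^2$. Together these give
\begin{equation}\label{eq:null}
\delta_{t+1}/\sqrt\theta\ge(1-\theta)\,\phi\,(\tau_t-\theta)-\theta\,\phi\,(a_t-\tau_t).
\end{equation}

We bound the two terms on the right. By \eqref{eq:tv}, $|\E_t\phi-q/\theta|\le\delta_t/\tau_t$. Since $\theta\le\sqrt q\le\sqrt{\tau_t}$,
\[
\E_t[\phi\,(\tau_t-\theta)]\ge\frac q\theta(\tau_t-\theta)-\delta_t-\frac{\delta_t}{\sqrt{\tau_t}}.
\]
By \eqref{eq:delta}, the time average of this is at least $q(1-\theta)/\theta-3\sqrt\varepsilon$.

Next, Cauchy--Schwarz gives $a_t\ge y_{\pi(t)}$. A sensor with $y_i\le\tau_t$ has probability at most $|\b c_i|^2$, so \eqref{eq:tv} gives $\E_t(\tau_t-a_t)_+\le\delta_t$. Hence
\[
\E_t[\phi\,(a_t-\tau_t)]\le\E_t(a_t-\tau_t)_+\le\delta_t^2/\tau_t+\delta_t ,
\]
whose time average is at most $2\sqrt\varepsilon$.

Averaging \eqref{eq:null} now yields $\sqrt{\varepsilon/\theta}\ge q(1-\theta)^2/\theta-3\sqrt\varepsilon$. As $\theta\le1$, it follows that $\varepsilon\ge q^2(1-\theta)^4/(16\theta)$. Using $1-q\le1-\theta^2\le2(1-\theta)$ and $\theta\le\sqrt q$, we conclude that
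\[
\frac{P_{PE}}\Lambda=2-\frac{2\varepsilon}{1-q}\le2-\frac{q^{3/2}(1-\theta)^3}{16}.
\]
\hfill$\square$

\section{Proof of Theorem \ref{thm:pe}(b)}\label{app:dom}
Normalize $r_1=1$ and let $s=S-1\le1/80$. We first bound $\av{\log\tau}$, and then the difference between $\av\tau-1$ and $\av{\log\tau}$.

\emph{The logarithmic average.} In the eigenbasis of $Q$, let $W$ be diagonal with $w_1=1$ and $w_k=r_k/\sqrt2$ for $k\ge2$. Put $V_t=\det(W+\Sigma_t)\ge\det W$. By the matrix determinant lemma,
\begin{align*}
\tau_t\,\E_tV_t&=\det(W+P_t)\,\tr\big(P_t-P_t(W+P_t)^{-1}P_t\big)\\
&=\det(W+P_t)\,\tr\big(W-W(W+P_t)^{-1}W\big)
=\sum_kw_k\Big(1-w_k\frac{\partial}{\partial w_k}\Big)\det(W+P_t).
\end{align*}
For $A\subseteq\{1,\dots,M\}$, let $\Delta_A\ge0$ be the corresponding principal minor of $\Sigma_{t-1}$, with $\Delta_\emptyset=1$. Then $\det(W+P_t)=\sum_A\Delta_A\prod_{k\notin A}(w_k+r_k^2)$. Consequently
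\[
V_{t-1}=\sum_A\Delta_A\prod_{k\notin A}w_k,\qquad \tau_t\,\E_tV_t=\sum_Af_A\,\Delta_A\prod_{k\notin A}w_k,
\]
where
\[
f_A=\Big(\sum_{k\in A}w_k+\sum_{k\notin A}\frac{w_kr_k^2}{w_k+r_k^2}\Big)\prod_{k\notin A}\Big(1+\frac{r_k^2}{w_k}\Big).
\]
Let $s_A=\sum_{k\in A,\,k\ge2}r_k$. If $1\notin A$, index $1$ contributes $1/2$ to the sum and $2$ to the product. If $1\in A$, it contributes $1$ to the sum. In both cases
\[
f_A\le(1+\sqrt2\,s_A+2s^2)\,e^{\sqrt2(s-s_A)}\le e^{\sqrt2s+2s^2}.
\]
By Jensen's inequality, $\E_t\log V_t\le\log V_{t-1}+\sqrt2s+2s^2-\log\tau_t$. Since $\log V_t$ is bounded below,
\begin{equation}\label{eq:log}
\av{\log\tau}\le\sqrt2\,s+2s^2 .
\end{equation}

\emph{Moment bounds.} Write $p_t=(P_t)_{11}=1+\sigma_t$ and $\nu_t=\tau_t-p_t$, where $\sigma_t,\nu_t\ge0$. Averaging \eqref{eq:kf} and using \eqref{eq:pe} gives $\av{(P^2)_{kk}/\tau}=r_k^2$. Hence $\av{(P_{kk})^2/\tau}\le r_k^2$. By Cauchy--Schwarz, $\nu^2\le s\sum_{k\ge2}(P_{kk})^2/r_k$ and $\av p^2\le\av{p^2/\tau}\av\tau\le S^2$. This proves the first two bounds in
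\begin{equation}\label{eq:mom}
\av{\nu^2/\tau}\le s^2,\qquad\av\sigma\le s,\qquad\av{\nu/\tau}\le s,\qquad\av{\sigma\nu/\tau}\le s^{3/2}.
\end{equation}
The last two follow from them by Cauchy--Schwarz, because $\tau\ge1$ and $\sigma^2/\tau\le\sigma$.

\emph{The arithmetic average.} The function $\psi(y)=y-\log(1+y)$ is convex, with $\psi(0)=0$. We have $\sigma_{t+1}=(\Sigma_t)_{11}\in[0,p_t]$ and $\E_t\sigma_{t+1}\le p_t-p_t^2/\tau_t=p_t\nu_t/\tau_t$. Thus
\[
\E_t\psi(\sigma_{t+1})\le\psi(p_t)\frac{\nu_t}{\tau_t}\le(1-\log2+\sigma_t)\frac{\nu_t}{\tau_t},
\]
and \eqref{eq:mom} gives $\av{\psi(\sigma)}\le(1-\log2)s+s^{3/2}$. Since $\log(\tau/p)\ge\nu/\tau$,
\[
\tau-1-\log\tau=\psi(\sigma)+\nu-\log(\tau/p)\le\psi(\sigma)+\frac{\nu(\sigma+\nu)}{\tau}.
\]
With \eqref{eq:log} and \eqref{eq:mom}, we obtain $\av\tau\le1+(\sqrt2+1-\log2)s+2s^{3/2}+3s^2$. Therefore
\[
2\Lambda-P_{PE}=S^2-\av\tau\ge s\big(1+\log2-\sqrt2-2\sqrt s-2s\big)\ge0.03\,s .
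\]
As $\Lambda\le s+s^2/2$, this gives $P_{PE}\le1.98\,\Lambda$.\hfill$\square$

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}
Notation introduced in this appendix is local to it. We use two known results.

\emph{Label Cover} \cite{almss,raz,feige}. For every $\eta>0$ there are finite label sets $\mathcal A,\mathcal B$ and a degree bound for which the following problem is NP-hard. The input is a bipartite graph obeying the degree bound, with a map $\chi_e:\mathcal A\to\mathcal B$ on each edge. An edge $e=(u,v)$ is satisfied if $\chi_e$ sends the label of $u$ to the label of $v$. One must distinguish the case in which some labeling satisfies all edges (YES) from the case in which every labeling satisfies at most an $\eta$ fraction of them (NO).

\emph{Expanders} \cite{hlw}. For every $\zeta>0$ there is a $\Delta$ with the following property. For each integer $k\ge1$ one can construct, in time polynomial in $k$, a $\Delta$-regular bipartite multigraph with $k^2$ vertices on each side, in which sets $U,V$ on opposite sides span at most
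\begin{equation}\label{eq:mix}
\Delta|U||V|/k^2+\zeta\Delta\sqrt{|U||V|}
\end{equation}
edges. This is the mixing lemma for powers of the Margulis--Gabber--Galil graph.

Fix a large integer $\ell$, and put
\[
s=\ell^{-2},\qquad m=\ell^3,\qquad\eta=1/(64m^{16}),\qquad\zeta=1/(2m^2).
\]
By repeating edges we may assume that $m$ divides $\Delta$. Take a Label Cover instance with $n$ edges and let $N=mn$. Disjoint copies of the instance make $N$ as large as needed. Asymptotic notation refers to $N\to\infty$ with $\ell$ fixed, except that $O(1/\ell)$ has an absolute constant.

\subsection{The Gadget}
The gadget has $N$ \emph{signals}, $m$ for each Label Cover edge. Choose an expander with $N\le\Delta k^2\le4N$, and assign a distinct expander edge to each signal. There are two kinds of \emph{keys}, each of which is a Euclidean space:
\begin{itemize}
\item a label key of dimension $\deg(v)$ for each Label Cover vertex $v$ and each possible label of $v$;
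\item an expander key of dimension $\Delta/m$ for each expander vertex.
\end{itemize}
A signal is incident with all keys at the ends of its two edges. A key of dimension $h$ has at most $mh$ incident signals. Give them distinct columns of the $h\times mh$ Cauchy matrix $[1/(i+j)]$. All square submatrices of this matrix are nonsingular. Hence any $h$ vectors among its columns and the $h$ coordinate vectors are linearly independent.

Let $\mathcal K$ be the direct sum of all keys. A \emph{probe} is a pair $(\b b,\boldsymbol\mu)\in\R^N\times\mathcal K$ of one of two kinds.
\begin{itemize}
\item In a key probe, $\b b=0$ and $\boldsymbol\mu$ is a coordinate vector of $\mathcal K$.
\item There is a signal probe $(f,\sigma)$ for each signal $f$, on an edge $e=(u,v)$, and each $\sigma\in\mathcal A$. It has $\b b=\b e_f$. Its mask $\boldsymbol\mu$ is the sum of the columns of $f$ in four keys: $(u,\sigma)$, $(v,\chi_e(\sigma))$ and the two expander keys of $f$.
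\end{itemize}

\begin{lemma}\label{lem:hide}
There is a constant $C=C(\ell)$ such that the following holds for NO instances. For every set $T$ of probes there are a set $\mathcal E$ of at most $|T|/m$ signals and a linear map $L:\R^N\to\mathcal K$ with $\|L\|_F^2\le C|T|$, such that $\b b-L^T\boldsymbol\mu$ is supported in $\mathcal E$ for all $(\b b,\boldsymbol\mu)\in T$.
\end{lemma}
\begin{proof}
Call a key \emph{heavy} if the number of probes of $T$ that involve it exceeds its dimension, and \emph{light} otherwise. In a light key, the distinct vectors used by $T$ are linearly independent. So each has a dual vector in that key, with inner product $1$ with it and $0$ with the others. Key dimensions are bounded, so only finitely many configurations occur, and the dual vectors can be taken to have bounded norm.

For a signal $f$ we seek a column $L\b e_f$ of bounded norm such that $\boldsymbol\mu^TL\b e_f=b_f$ for all probes in $T$. There are three situations in which we can find one.
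\begin{enumerate}
\item No probe of $f$ is in $T$. Take the zero vector.
\item One of the expander keys of $f$ is light. Take the dual vector of $f$ in that key.
\item The edge $e=(u,v)$ of $f$ is not \emph{covered}, where covered means that $(u,\sigma)$ and $(v,\chi_e(\sigma))$ are both heavy for some $\sigma$. For each probe $(f,\sigma)\in T$, mark $(v,\chi_e(\sigma))$ if it is light, and mark $(u,\sigma)$ otherwise. All marked keys are light, and each probe of $f$ in $T$ involves exactly one of them. Take the sum of the dual vectors of $f$ over the marked keys.
\end{enumerate}
Let $\mathcal E$ consist of the remaining signals, and give them zero columns. At most $|T|$ columns are nonzero, which proves the norm bound. We now bound $|\mathcal E|$.

If $|T|\ge mN$, then $|\mathcal E|\le N\le|T|/m$.

Suppose $|T|\le N/(2m^3)$. Each side of the expander has at most $m|T|/\Delta$ heavy keys. By \eqref{eq:mix}, $|\mathcal E|\le m^2|T|^2/N+\zeta m|T|\le|T|/m$.

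Suppose $N/(2m^3)<|T|<mN$. Let $n_v$ be the number of heavy label keys at $v$. Each probe involves at most two label keys, so $\sum_v\deg(v)n_v\le2|T|\le2m^2n$. Thus at most $n/(4m^4)$ edges have $n_u+n_v>8m^6$. Give each vertex an independent uniformly random heavy label, or any label if it has none. Each of the other covered edges is satisfied with probability at least $1/(16m^{12})$. There are therefore at most $16m^{12}\eta n=n/(4m^4)$ of them. So at most $n/(2m^4)$ edges are covered, and $|\mathcal E|\le N/(2m^4)\le|T|/m$.
\end{proof}

\subsection{The Monitoring Instance}
Take $N^5$ copies of the gadget, with $D=N^6$ signals in all. Let $\lambda=s^2/D$ and $\vartheta=D^{-5}$. Introduce the following independent Gaussian random walks: $z$, with increment variance $1$; a walk $X_f$ for each signal, with increment variance $\lambda$; and a walk for each key coordinate, with increment variance $N^{-2}$. Collect the last two families in vectors $\b X$ and $\boldsymbol\kappa$. The sources are
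\begin{itemize}
\item $z$, and $X_f/\sqrt D$ for each signal $f$;
\item $\vartheta$ times each coordinate of $\boldsymbol\kappa$;
\item $\vartheta\big(z\pm(X_f+\boldsymbol\mu^T\boldsymbol\kappa)+\xi\big)$ for each signal probe and each sign. Every such source has its own independent offset walk $\xi$, with increment variance $\vartheta$.
\end{itemize}
There are $O(D)$ sources. They are an invertible triangular transformation of the independent walks, so $Q\succ0$. The matrix $Q$ is rational and can be computed in polynomial time.

\subsection{YES Instances}
We exhibit a schedule and an estimator of cost
\begin{equation}\label{eq:yes}
s\,(1+O(1/\ell))+o(1).
\end{equation}
The Kalman filter does at least as well. A period of the schedule consists of a calibration phase followed by $D^3$ rounds.

In the \emph{calibration phase}, repeat the following group of readings $D$ times for each source with an offset: read $z$, $X_f$, the $O(1)$ key coordinates in the mask, and the source itself. Then read every key coordinate, each immediately after a reading of $z$. The phase lasts $O(D^2)$ slots.

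A \emph{round} visits the gadgets in turn. In a gadget, first read all coordinates of the expander keys and of the label keys of a fixed satisfying labeling, each immediately after a reading of $z$. There are at most $2k^2\Delta/m+2n\le10N/m$ such coordinates. Then, for each signal, make a \emph{run} of $\ell$ readings of its probe under that labeling, with alternating signs $\epsilon_t$. The length $J$ of a round lies between $D\ell$ and $D\ell+20D/m$. So the period is $\Theta(D^4)$.

Every source with the factor $\vartheta$ is read in each period. Estimating these sources by their latest readings costs $O(D\cdot\vartheta^2D^4)=o(1)$ in total.

Each calibration group measures its offset with noise of variance $O(1)$, independently across groups. The average of the $D$ groups therefore estimates the offset with mean square error $O(1/D)+O(\vartheta D^4)=o(1)$ throughout the period. During a run, all key coordinates in the mask were read $O(N)$ slots ago, so the mask is known with mean square error $O(1/N)$. After we subtract these two estimates, a reading in a run equals
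\[
y_t=z_t+\epsilon_tX
\]
up to an error that is $o(1)$ in $L^2$. Here $X$ is the value of $X_f$ at the start of the run.

Ignore this error for the moment. Summing $\epsilon_t(y_t-y_{t-1})/(2(\ell-1))$ over the $\ell-1$ consecutive pairs of the run gives $\tilde X=X+\text{noise}$. The noise consists of new increments of $z$ and has variance $1/(4(\ell-1))$. Keep an estimate $\hat X_f$, and replace it after the run by $(1-2/\ell)\hat X_f+(2/\ell)\tilde X$. Its mean square error $p$ at the start of a run evolves from round to round as
\[
p\ \longmapsto\ \Big(1-\frac2\ell\Big)^2p+\frac1{\ell^2(\ell-1)}+\lambda J .
\]
Since $\lambda J=\ell^{-3}(1+O(1/\ell))$, the fixed point is $p^*=\frac s2(1+O(1/\ell))$.

At the fixed point, the sources $X_f/\sqrt D$ cost at most $p^*+o(1)$ per slot in total. During a run, estimate $z_t$ by $y_t-\epsilon_t\hat X_f$, which costs $p^*$. When a key coordinate is read, the preceding reading of $z$ has error $1$, and such slots form a fraction at most $10/(m\ell)=10s/\ell^2$. These costs add up to \eqref{eq:yes}.

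Two effects remain. First, each estimate is a linear combination of readings whose absolute coefficients sum to at most $2$. So the ignored errors change it by $o(1)$ in $L^2$. Second, a calibration phase costs $O(D)$ per slot and adds $O(D)$ to $p$, and this excess decays geometrically over the following rounds. The total is $O(D^3)$ per period, or $o(1)$ per slot. The initial error decays in the same way. This proves \eqref{eq:yes}.

\subsection{NO Instances}
We show that every sequence of decisions, over any epoch of $H=mD$ slots, has average cost at least
\begin{equation}\label{eq:no}
s\,(\sqrt2-3/\ell)-o(1).
\end{equation}
This holds even if all walks are revealed just before the epoch, so we take them to start at zero. By \eqref{eq:kf}, the bound then applies to all oblivious policies.

Suppose the sources $X_f/\sqrt D$ are read in $\rho H$ slots. In each such slot the newest increment of $z$ is unobserved. So $z$ costs at least $\rho$ on average. To bound the cost of the signals, we give the monitor extra information, beginning with the paths of $z$ and of all offsets.

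\emph{Absorbing the signals into the keys.} Divide the epoch into windows of $W=N^3$ slots. For $w=1,\dots,H/W+1$, apply Lemma~\ref{lem:hide} in each gadget to the probes used in windows $w-1$ and $w$, treating windows outside the epoch as empty. Combining the gadgets gives sets $\mathcal E_w$ and maps $L_w$ with
\[
\sum_w|\mathcal E_w|\le2H/m,\qquad\|L_w\|_F^2\le2CW .
\]
Let $L(t)$ interpolate linearly between the values $L((w-1)W)=L_w$, and put $\tilde{\boldsymbol\kappa}_t=\boldsymbol\kappa_t+L(t)\b X_t$. A probe used at a time $t$ in window $w$ has the value
\[
\b b^T\b X_t+\boldsymbol\mu^T\boldsymbol\kappa_t=\boldsymbol\mu^T\tilde{\boldsymbol\kappa}_t+(\b b-L(t)^T\boldsymbol\mu)^T\b X_t .
\]
The vector in parentheses is supported in $\mathcal E_w\cup\mathcal E_{w+1}$.

Call a pair $(f,t)$ \emph{revealed} if $X_f/\sqrt D$ is read in slot $t$, or if, for some $w$, $f\in\mathcal E_w$ and $t$ lies in window $w-1$ or $w$. Given $z$ and the offsets, the observations up to time $t$ are determined by the path of $\tilde{\boldsymbol\kappa}$ and the revealed values up to time $t$. It is enough to bound the error given these data.

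\emph{The path of $\tilde{\boldsymbol\kappa}$ helps little.} Let $\boldsymbol\omega$ be the standard Gaussian vector of all normalized signal increments in the epoch. We have
\[
\tilde{\boldsymbol\kappa}_t-\tilde{\boldsymbol\kappa}_{t-1}=(\boldsymbol\kappa_t-\boldsymbol\kappa_{t-1})+\big(L(t)-L(t-1)\big)\b X_{t-1}+L(t)(\b X_t-\b X_{t-1}).
\]
After multiplication by $N$, these increments together have the form $A\boldsymbol\omega$ plus independent standard Gaussian noise. Since $\|L(t)-L(t-1)\|_F^2\le8C/W$ and $\lambda H=s^2m$,
\[
\|A\|_F^2\le N^2H\Big(\frac{8C}{W}\lambda H+2CW\lambda\Big)=O(D/N).
\]
Given the revealed values up to time $t$, the covariance of $\boldsymbol\omega$ is an orthogonal projection $\Pi$, which is block diagonal with one block per signal. Observing $\tilde{\boldsymbol\kappa}$ reduces this covariance by
\[
\Pi A^T(I+A\Pi A^T)^{-1}A\Pi\preceq\Pi A^TA\Pi .
\]
The coefficient vector of $X_f(t)$ lies in block $f$ and has squared norm at most $\lambda H$. So the variance of $X_f(t)$ falls by at most $\lambda H\|A_f\|_F^2$, where $A_f$ consists of the columns of block $f$. The cost in any slot therefore falls by at most $\lambda H\|A\|_F^2/D=o(1)$.

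\emph{Counting ages.} Given only the revealed values up to time $t$, the variance of $X_f(t)$ is $\lambda$ times the time since $f$ was last revealed, or since the epoch began. At most $H+4WH/m=o(DH)$ pairs are revealed. The other pairs form at most
\[
D+\rho H+2H/m=(\rho+3/m)H
\]
maximal time intervals. The ages in an interval of length $h$ sum to at least $h^2/2$. By Cauchy--Schwarz, the average cost of the sources $X_f/\sqrt D$ is at least
\[
\frac{\lambda}{DH}\cdot\frac{(1-o(1))D^2H^2}{2(\rho+3/m)H}-o(1)=\frac{s^2}{2(\rho+3/m)}-o(1),
\]
uniformly over the sequence of decisions. Adding the cost of $z$ proves \eqref{eq:no}, because
\[
\rho+\frac{s^2}{2(\rho+3/m)}\ge\sqrt2\,s-\frac3m=s\Big(\sqrt2-\frac3\ell\Big).
\]

\subsection{Completing the Proof}
Choose a rational $\beta$ with $1<\beta<\sqrt2/\alpha$, and set $b=\beta s$. For $\ell$ large, and then $N$ large, \eqref{eq:yes} is below $b$ and \eqref{eq:no} is above $\alpha b$. This proves the first claim.

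For the second, suppose an algorithm lists a period of length $n'$. Compute the average cost of its schedule over $n'H$ slots, resetting $\Sigma_t$ to zero at the start of each epoch. This takes polynomial time, since each error is a Schur complement of a rational matrix of polynomial size. Revealing the state can only help, so the result is at most the true cost of the schedule. It is thus at most $\alpha b$ for a YES instance. By \eqref{eq:no}, it exceeds $\alpha b$ for a NO instance. The algorithm would therefore decide Label Cover.\hfill$\square$

\end{document}
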